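# The Price of Not Knowing the Number of Defectives in Group Testing with Few Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group testing, $d$ defectives among $n$ elements must be identified by queries that tell whether a chosen subset contains a defective. The entropy lower bound is $\log_2\binom nd$ queries. We ask how many *additional* queries are needed if only an upper bound $D$ on $d$ is known and the queries come in few parallel stages. Our strategies are randomized: with a fixed constant probability they must both find the defectives and keep to their query bound. For $\log^3 n\le D\le n^{1/100}$ we show that the least additive term is $\Theta((D\log n)^{2/3})$ in 2 stages, lies between $\Omega(\sqrt D)$ and $O(\sqrt{D\log n})$ in 3 stages, and is $\Theta(\log D)$ without a limit on the stages, where $O(\log D)$ stages suffice. For $D\le\sqrt n$ and every fixed number $s\ge3$ of stages it is at least $\Omega(D^{1/(s-1)})-\log n$, even if $d$ is known within a factor 60. We also prove a conjecture of Damaschke and Sheikh Muhammad on two-stage strategies, for failure probabilities below $1/2$.

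**Keywords:** group testing, randomized algorithm, parallel queries, entropy bound, redundancy

## 1 Introduction

Among $n$ elements, an unknown set $P$ of $d$ elements is defective. A searcher may query arbitrary subsets, called pools. The answer is positive if the pool meets $P$, and negative otherwise. The task is to find $P$ with few queries. This is the group testing problem; see [1] for a survey and for applications. Since tests take time, they are arranged in stages. All pools of a stage are chosen before any of their answers is known.

Logarithms have base 2, and we write $H(d):=\log\binom nd$ for the entropy lower bound. Numbers of pools are tacitly rounded up.

For known $d=n^\theta$, already $(1+o(1))H(d)$ queries suffice with high probability, in one stage if $\theta<0.409$ and in two stages for every $\theta<1$ [6, 13, 14]. For unknown $d$, sequential strategies with $H(d)+O(d)$ queries are known [5, 15]. Damaschke and Sheikh Muhammad [8] gave a randomized three-stage strategy with $(d+g)\log n+O(d\log d)$ queries, for any fixed $g>0$. They conjectured that two stages cannot achieve this bound beyond $d=o(\log n/\log\log n)$. Estimating or determining $d$ has also been studied as a problem of its own [3, 4, 7, 9].

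A factor $1+o(1)$ hides what the ignorance of $d$ costs, so we study the additive term. Suppose that $d\le D$ is known, and fix a failure probability $\epsilon\in(0,1)$. A strategy has *redundancy* $R$ if, for every $P$ with $|P|\le D$, it outputs $P$ after at most $H(|P|)+R$ queries, with probability at least $1-\epsilon$. Note that it is compared with the entropy bound for the actual $d$. Let $R_s(n,D)$ be the least redundancy possible in $s$ stages. Constants may depend on $\epsilon$, and $n$ and $D$ are assumed to exceed such a constant. We count only queries and stages; decoding is by exhaustive search.

*Our main finding is that, when $D$ is a small power of $n$, every constant number of stages forces a redundancy polynomial in $D$, whereas logarithmically many stages make it logarithmic. For two and three stages we determine the exponent.* For $\log^3n\le D\le n^{1/100}$ the results are as follows.

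| stages | lower bound | upper bound |
|---|---|---|
| 2 | $\Omega((D\log n)^{2/3})$ | $O((D\log n)^{2/3})$ |
| 3 | $\Omega(\sqrt D)$ | $O(\sqrt{D\log n})$ |
| fixed $s\ge4$ | $\Omega(D^{1/(s-1)})-\log n$ | $O(\sqrt{D\log n})$ |
| unlimited | $\log D-O(1)$ | $O(\log D)$, in $O(\log D)$ stages |

The lower bounds hold up to $D=\sqrt n$ and allow arbitrary pools. We are not aware of earlier published results with redundancy $o(d)$ for unknown $d$, or of stage-dependent lower bounds on this redundancy. We do not determine the exponent for fixed $s\ge4$, and we have not optimized the exponent $1/100$.

The reason for the trade-off is easy to describe. A query is worth a full bit only if both answers are equally likely. After $t$ queries, with $t$ small compared to $d$, the searcher knows $d$ only with relative error about $1/\sqrt t$. A pool tuned to such an estimate wastes about $1/t$ bits. Hence a stage can be only about $R$ times larger than all earlier stages together. But the size of the last stage must match $H(d)$, which requires a very good estimate of $d$. The main work is to prove this for pools that may exploit earlier answers in any way.

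Several ingredients are borrowed. Redundancy and the counting in Lemma 4 are familiar from universal source coding [12]. Our decoding lemma is Gallager's random coding bound [10], applied to group testing in [2], here adapted to slightly mistuned pools. The strategy with many stages uses nested halving as in [16], and it isolates the defectives in cells as in [8]. An exponent $2/3$ arises in a similar way in two-batch bandit problems [11].

Section 2 gives the strategies, Section 3 the lower bounds, and Section 4 proves the conjecture from [8].

## 2 Strategies Within a Small Additive Term of the Entropy Lower Bound

In this section $D\le n^{1/100}$, and $\eta$ is a small constant fraction of $\epsilon$. For real $x>0$, an *$x$-pool* contains every element independently with probability $1-2^{-1/x}$. It is negative with probability $2^{-d/x}$. We start with two standard estimators; compare [7, 9].

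**Lemma 1.** *(a) One stage of $O(\log D)$ queries tells whether $d=0$. If $d>0$, it yields with probability at least $1-\eta$ a power of two $x_0\ge1$ with $d/8\le x_0\le2d$.*

*(b) If $d/8\le x\le 2d$, then the answers to $t$ independent $x$-pools yield a number $y>0$ with $\mathbb E(d/y-1)^2=O(1/t)$.*

*Proof.* (a) Query the whole set, and $C_0$ independent $x$-pools for each $x=1,2,4,\dots,2^{\lceil\log D\rceil}$. Let $x_0$ be the least $x$ for which at least a quarter of these pools are negative. A given $x$ qualifies with probability at most $2^{C_0-C_0d/(4x)}$, and the sum over all $x\le d/8$ is at most $2^{1-C_0}$. The least $x\ge d$ fails to qualify with probability at most $e^{-C_0/8}$, by Hoeffding's inequality. So a large constant $C_0$ suffices.

(b) The fraction of negative pools has mean $2^{-d/x}\in[2^{-8},2^{-1/2}]$ and variance at most $1/(4t)$. Let $f$ be the point of this interval closest to the observed fraction, and put $y=x\log(1/f)$. Then $y\ge x/2$ and $|y-d|=O(x|f-2^{-d/x}|)$. □

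From now on let $d\ge1$. Decoding will depend on the function
$$G(\alpha,q)=1-q^{1-\alpha}+q^{1-\alpha}\left(q^{3\alpha/2}+(1-q^\alpha)^{3/2}\right).$$

**Lemma 2.** *There are absolute constants $\delta\in(0,1/10]$ and $C_1$ such that, for all $\alpha\in[0,1]$ and $|u-1|\le\delta$,*
$$G(\alpha,2^{-u})\le 2^{-\alpha(1-C_1(u-1)^2)/2}\,e^{-\alpha(1-\alpha)/30}.$$

*Proof.* Let $F(\alpha,q)=\alpha\ln G(1,q)-\ln G(\alpha,q)$. First take $q=1/2$, and put $a=2^{-\alpha/2}=G(1,1/2)^\alpha$ and $b=\sqrt{1-a^2}$. Then
$$a-G(\alpha,1/2)=\frac{(a^3-b^3)-(a^2-b^2)}{2a^2}=\frac{(a-b)(1-a)(1-b)}{2a^2}.$$
The factors satisfy
$$\frac{a-b}{a^2}=\frac{2-2^\alpha}{a+b}\ge\frac{1-\alpha}{\sqrt2},\qquad \frac{1-a}a\ge\frac{\alpha\ln2}2,\qquad 1-b\ge1-\frac1{\sqrt2}.$$
Hence $F(\alpha,1/2)\ge1-G(\alpha,1/2)/a\ge\alpha(1-\alpha)/28$.

The difference $F(\alpha,q)-F(\alpha,1/2)$ vanishes at $\alpha=0$ and $\alpha=1$. Its derivative in $\alpha$ tends to 0 uniformly as $q\to1/2$, since $\partial F/\partial\alpha$ is continuous on $[0,1]\times[1/4,3/4]$. Thus $F(\alpha,q)\ge\alpha(1-\alpha)/30$ for all $q$ close enough to $1/2$. Finally, $G(1,q)=q^{3/2}+(1-q)^{3/2}$ is smooth near $1/2$ and symmetric about $1/2$, so $\log G(1,2^{-u})=-1/2+O((u-1)^2)$. □

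Our strategies make their random choices independently for each element. Let $\mathcal A$ denote the choices made for the defectives. They determine all answers.

Some of the $x$-pools are designated as *decoding pools*. Let $T$ be their number and $x_1,\dots,x_T$ their parameters. Each is drawn with fresh random choices, but its parameter, and whether it is asked at all, may depend on earlier answers. A set *fits* if it would give the same answers as $P$ to all decoding pools.

For nonempty $J\subseteq P$, a *$J$-rival* is a set $(P\setminus J)\cup J'$, where $J'$ consists of $|J|$ non-defectives. We may restrict attention to a family of *admissible* rivals. Given $\mathcal A$, this family must be independent of the decoding pools. Let $N_J$ be the expected number of admissible $J$-rivals, given $\mathcal A$.

**Lemma 3.** *Let an event $\mathcal E$ and a number $h$ be determined by $\mathcal A$. Suppose that on $\mathcal E$:*

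1. *$|d/x_i-1|\le\delta$ for all $i$, and $T\ge0.9\,d\log n$;*
2. *$T\ge h+C_1\sum_i(d/x_i-1)^2+2\log(1/\eta)$;*
3. *$N_J\le2^{hj/d}(2D)^{\min(j,d-j)}$ for all $J$, where $j=|J|$.*

*Then the probability that $\mathcal E$ occurs and some admissible rival or some proper subset of $P$ fits is at most $\eta+o(1)$.*

*Proof.* Fix $J$, and put $\alpha=j/d$, $k=\min(j,d-j)$, and $q_i=2^{-d/x_i}$. Define $w_i=1$ if pool $i$ meets $P\setminus J$, $w_i=q_i^\alpha$ if it misses $P$, and $w_i=1-q_i^\alpha$ otherwise. Given $\mathcal A$, any fixed $J$-rival fits with probability $w=\prod_iw_i$. So some admissible $J$-rival fits with probability at most $\min(1,N_Jw)\le\sqrt{N_Jw}$.

Given the past, $\sqrt{w_i}$ has mean $G(\alpha,q_i)$. Therefore $X=\prod_i\bigl(\sqrt{w_i}/G(\alpha,q_i)\bigr)$ is the value of a stopped nonnegative martingale, and $\mathbb EX\le1$. On $\mathcal E$, Lemma 2 and $\alpha(1-\alpha)\ge k/(2d)$ give
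$$\sqrt{N_Jw}\le X\eta^\alpha(2D)^{k/2}e^{-kT/(60d)}\le X\eta^\alpha\left(\sqrt{2D}\,n^{-0.02}\right)^k.$$
Take expectations and sum over $J$. The set $J=P$ contributes at most $\eta$. Each $k\ge1$ belongs to at most $2D^k$ sets $J$. Since $D^{3/2}\le n^{0.015}$, these contribute $o(1)$ in total.

If a proper subset fits, then some $v\in P$ is never the only defective in a decoding pool. When $|d/x_i-1|\le\delta$, element $v$ is the only defective in pool $i$ with probability $(2^{1/x_i}-1)q_i\ge1/(4d)$. So this failure, together with $\mathcal E$, has probability at most $De^{-0.9(\log n)/4}=o(1)$. □

**Theorem 1.** *For $D\le n^{1/100}$ we have $R_2(n,D)=O((D\log n)^{2/3})$ and $R_3(n,D)=O(\sqrt{D\log n})$.*

*Proof.* Both strategies output a smallest set that fits. If this is not $P$, then it is a proper subset of $P$, or it can be filled up with elements of $P$ to a rival that fits. So we apply Lemma 3 with $h=H(d)$ and all rivals admissible. Condition 3 follows from the two estimates
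$$\binom nj\le n^j\le\binom nd^{j/d}d^j,\qquad \binom nj\le\binom nd\Big(\frac d{n-d}\Big)^{d-j}\le\binom nd^{j/d}(2d)^{d-j}.$$
Extend $H$ to real arguments by linear interpolation. Its slope is at most $\log n$ in absolute value.

Let $\gamma=2/3$ for two stages and $\gamma=1/2$ for three. Stage 1 consists of the queries of Lemma 1(a), and of $(x\log n)^\gamma$ further $x$-pools for every $x=1,2,4,\dots,2^{\lceil\log D\rceil}$. These are $O((D\log n)^\gamma)$ queries, and none of them is a decoding pool. Apply Lemma 1(b) to the further $x_0$-pools. By Markov's inequality, with probability at least $1-2\eta$ we get an estimate $y$ with
$$|d/y-1|=O((d\log n)^{-\gamma/2}).$$

In the two-stage strategy, the decoding pools are $T=H(y)+C(y\log n)^{2/3}$ independent $y$-pools. We have $|H(y)-H(d)|=O((d\log n)^{2/3})$ and $T(d/y-1)^2=O((d\log n)^{1/3})$. Also $H(d)\ge0.99\,d\log n$. Hence conditions 1 and 2 hold for a large constant $C$, and $T=H(d)+O((d\log n)^{2/3})$.

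In the three-stage strategy, stage 2 consists of $(y\log n)/2$ independent $y$-pools. They serve both as decoding pools and for a new estimate $y'$. With probability at least $1-\eta$ it satisfies $|d/y'-1|=O((d\log n)^{-1/2})$. Stage 3 adds $y'$-pools until there are $T=H(y')+C\sqrt{y'\log n}$ decoding pools. To the sum in condition 2, stage 2 contributes $O(\sqrt{d\log n})$ and stage 3 contributes $O(1)$. Moreover, $|H(y')-H(d)|=O(\sqrt{d\log n})$. Again conditions 1 and 2 hold for large $C$, and $T=H(d)+O(\sqrt{d\log n})$. □

**Remarks:**

(1) If $d$ is known, the same decoding works with $H(d)+O(1)$ $d$-pools in one stage. Thus the growing redundancies in this range are caused by the ignorance of $d$.

(2) Only stage 1 depends on $D$. If Lemma 1(a) gets a stage of its own, then for every $d\le n^{1/100}$ we need $H(d)+O(\log n+(d\log n)^{2/3})$ queries in three stages, and $H(d)+O(\log n+\sqrt{d\log n})$ in four. For $d\ge\log^2n$, the first bound improves the additive $O(d\log d)$ in [8, Theorem 5].

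With more stages we can determine $d$ exactly, by queries that waste almost no information.

**Theorem 2.** *For $D\le n^{1/100}$, redundancy $O(\log D)$ can be achieved in $O(\log D)$ stages.*

*Proof.* There are three phases. The strategy gives up if a step is undefined or a phase exceeds its allotted $O(\log D)$ stages.

*Phase A: estimating.* Obtain $y_0:=x_0$ from Lemma 1(a), and let $k=\log y_0$. For $r=0,\dots,k$, ask a batch of $C_22^r$ independent $y_r$-pools, and let $y_{r+1}$ be the resulting estimate. Batches $1,\dots,k$ are decoding pools. Put $\lambda=y_{k+1}$.

As long as $d/8\le y_r\le2d$, the conditional mean of $(d/y_{r+1}-1)^2$ is $O(1/(C_22^r))$. Choose the constant $C_2$ large. By Markov's inequality, with probability at least $1-4\eta$ we have $|d/y_r-1|\le\delta$ for $1\le r\le k+1$, and
$$\sum_{r=1}^kC_22^r(d/y_r-1)^2=O(\log D),\qquad(\lambda-d)^2/\lambda=O(1).$$
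Assume this. Then the batches contain $O(d)$ pools, $\lambda\le2D$, and Stirling's formula gives
$$\omega:=e^{-\lambda}\lambda^d/d!\ \ge\ e^{-(\lambda-d)^2/\lambda}/(e\sqrt d)=\Omega(D^{-1/2}).$$

*Phase B: counting.* Give every element an independent uniform position in $[0,\lambda]$. To query a part of this interval means to query the elements positioned there. We maintain a *reserve*, initially $[0,\lambda]$, and a list of *cells* known to be positive. These are pairwise disjoint finite unions of intervals. A cell is *active* if its length exceeds $D^{-2}$. Each stage does two things in parallel.

- The reserve is cut into pieces of length $\ln2$ and at most one *short* piece, and all pieces are queried. Negative pieces are discarded, and positive pieces become cells.
- In each active cell, of length $m$, we query a left part of length $m'$, where $1-e^{-m'}=(1-e^{-m})/2$. If it is positive, it replaces the cell, and the right part goes to the reserve. Otherwise it is discarded, and the right part replaces the cell.

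We stop when the reserve is empty and no cell is active. Note that $m/3\le m'\le m/2$, because $m\le\ln2$ and the derivative of $m'$ in $m$ is $1/(1+e^m)$.

For the analysis, replace the defectives by a Poisson process of rate 1. The true distribution arises by conditioning on $d$ points, an event of probability $\omega$. At any time, the answers say exactly that the discarded parts are empty and all cells are nonempty. Hence each query, except those to short pieces, is a fair coin given all previous answers.

Let $\Phi$ be the total length of the active cells plus $3/4$ of the length of the reserve. A reserve piece of length $m$ contributes $3m/4$ before a stage, and at most $m/2$ in expectation afterwards. An active cell contributes $m$ before, and at most $7m/8$ afterwards. So $\mathbb E\Phi$ shrinks by a factor $7/8$ per stage. Once $\Phi\le D^{-2}/2$, at most one more stage follows. Thus the phase ends within $O(\log D)$ stages, except with probability $1/D$.

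A final cell contains several points with conditional probability at most $D^{-2}$, and the expected number of cells is at most $\lambda$. A final cell shorter than $D^{-2}/3$ must be a positive short piece, and such a cell occurs with probability $O(D^{-2}\log D)$. Dividing these bounds by $\omega$, we conclude for the true distribution: with probability $1-O(D^{-1/2})$, the phase ends in time with exactly $d$ cells, each containing one defective, and with lengths $m_1,\dots,m_d\in[D^{-2}/3,D^{-2}]$.

Let $Q$ be the number of fair queries in this phase. For the Poisson process, the observed answers have probability at most $2^{-Q}$. They have probability at least $e^{-\lambda}\prod_im_i$, since they occur whenever there is one point in each final cell and no other point. With $h:=\sum_i\log(nm_i/\lambda)$ we obtain
$$Q+h\le\log(e^\lambda n^d/\lambda^d)=\log(n^d/d!)+\log(1/\omega)\le H(d)+O(\log D).\tag{1}$$

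*Phase C: identifying.* Now $d$ is known. One last stage adds $d$-pools until there are $T=h+C\log D$ decoding pools. We output a set that fits and has one element in each cell, and we call the rivals of this form admissible.

Since $h\ge d\log(n/(6D^3))\ge0.9\,d\log n$, conditions 1 and 2 of Lemma 3 hold for large $C$. The number $N_J$ is at most the product of $nm_i/\lambda$ over the $j$ cells that meet $J$. As the lengths differ by factors of at most 3, this is at most $2^{hj/d}3^{j(d-j)/d}$. So condition 3 holds as well.

All queries other than the $Q$ fair ones and the $T$ decoding pools number $O(\log D)$. Now (1) gives the result. □

## 3 Few Stages versus Small Redundancy

In this section $D\le\sqrt n$. We consider any $s$-stage strategy with redundancy $R$, and we use its guarantee only for $D/60\le d\le D$.

We choose a random input. Let $b=\lceil4n/D\rceil$. Draw $p\in[0,1]$ with density $b(1-p)^{b-1}$, and make every element defective independently with probability $p$. Any particular set of $d$ elements then has probability at most
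$$b\int_0^1p^d(1-p)^{n-d}\,dp\le(5/D)\,2^{-H(d)}.\tag{2}$$
We have $\Pr(p<D/(30n))\le1/6$ and $\Pr(p>D/(2n))\le e^{-2}$. By Chernoff's bound, with probability at least $1/2$,
$$D/(30n)\le p\le D/(2n)\quad\text{and}\quad D/60\le d\le D.\tag{3}$$
Let $\mathcal S$ be the event that (3) holds and the strategy outputs $P$ after at most $H(d)+R$ queries. By averaging we can fix its coins so that $\Pr(\mathcal S)\ge\sigma:=(1-\epsilon)/2$. From now on the strategy is deterministic.

Let $t_r$ be the number of queries in stage $r$, and $T_r=t_1+\dots+t_r$. Let $\tau$ be the complete sequence of answers. Let $\mu$ be the distribution that $\tau$ would have if all answers were fair coin flips. (After a stage with contradictory answers, the strategy just stops.) The first lemma says that successful runs look like coin flips.

**Lemma 4.** *For every set $\mathcal T$ of answer sequences, $\Pr(\mathcal S,\ \tau\in\mathcal T)\le(5/D)2^R\mu(\mathcal T)$. Moreover, $\Pr(\mathcal S,\ T_s<H(d))\le5/D$.*

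*Proof.* An answer sequence $\tau$ is successful for at most one set, namely its output, and $\mu(\tau)=2^{-T_s}$. Sum (2) over $\tau$, using $H(d)\ge T_s-R$ for the first claim and $H(d)>T_s$ for the second. □

Taking all sequences as $\mathcal T$ gives
$$R\ge\log D-O(1).\tag{4}$$
Put $L=R+\log n$. If $\mu(\mathcal T)\le2^{1-L}$, then $\Pr(\mathcal S,\ \tau\in\mathcal T)\le1/n$.

The distribution of $P$ given some answers can be complicated. Therefore, in the analysis only, we reveal more. To *inspect* an element means to reveal its status. A *history* is the record of a deterministic rule that inspects elements one at a time, and decides from the results how to continue and when to stop. Given a history and $p$, the uninspected elements are still defective independently with probability $p$.

**Lemma 5.** *Given a history that has found $K\le D$ defectives, the conditional density of $p$ is at most $30\sqrt{K+1}\,n/D$ on the range in (3).*

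*Proof.* If $N$ non-defectives were found, the density $f(p)$ is proportional to $p^K(1-p)^{N+b-1}$. Put $k=K+1$ and $u=K+N+b$. Normalizing, and using Stirling's bound for binomial probabilities, we get
$$pf(p)=k\binom ukp^k(1-p)^{u-k}\le k\sqrt{\frac u{2\pi k(u-k)}}.$$
Since $u-k\ge b-1\ge4D-1\ge k$, this is at most $\sqrt k$. □

The *basic history* after $r$ stages is obtained by going through the pools of these stages in order, and inspecting elements of each pool until its answer is determined. It finds at most $T_r$ defectives, and it determines the pools of stage $r+1$.

The next lemma is the core of the argument. It limits how fast the stages can grow.

**Lemma 6.** *For every $r\le s$ and $B\ge400$,*
$$\Pr\bigl(\mathcal S,\ t_r>BL(T_{r-1}+1)\bigr)\le O(B^{-1/4})+2/n.$$

*Proof.* Take the basic history after $r-1$ stages, and suppose that $t:=t_r>BL(T_{r-1}+1)$. Put $\kappa=\sqrt{Lt}$.

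Call a pool of stage $r$ *open* if it contains no defective found so far. We extend the history: while some uninspected element lies in more than $\kappa$ open pools, we inspect the first such element. Every defective found in this way closes more than $\kappa$ pools. Hence the total number $K$ of defectives found satisfies
$$K+1\le T_{r-1}+1+\frac t\kappa\le\frac t{BL}+\sqrt{\frac tL}\le\frac{2t}{\sqrt B\,L}.\tag{5}$$
Afterwards, every uninspected element lies in at most $\kappa$ open pools.

Call an open pool *large* if it has at least $n/(8D)$ uninspected elements, and *small* otherwise. Let $Z$ be the number of negative pools in stage $r$. At least one of four cases occurs, and we bound the probability of each jointly with $\mathcal S$.

*Case 1: $|Z-t/2|>\kappa$.* By Hoeffding's inequality, such answer sequences have $\mu$-measure at most $2e^{-2L}$. By Lemma 4, this case has probability at most $1/n$.

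*Case 2: more than $t/8$ small pools are positive.* Fix the history and $p\le D/(2n)$. Count the incidences between small pools and uninspected defectives. This is a sum of independent terms in $[0,\kappa]$, with mean at most $t/16$. So its variance is at most $\kappa t/16$. By Chebyshev's inequality it exceeds $t/8$ with probability at most $16\kappa/t\le16/\sqrt B$.

*Case 3: at most $t/8$ small pools are positive, and at most $t/8$ large pools are negative.* Predict that the small pools are negative and all others are positive. In this case the prediction errs in at most $t/4$ places.

The history, and thus the prediction, is determined by the set of defectives found: running the inspection rule on this set reproduces the history. For fixed answers in the earlier stages, (5) therefore leaves at most $n^{2t/(\sqrt BL)}\le2^{2t/\sqrt B}$ predictions. Fair coins come within distance $t/4$ of one of them with probability at most $2^{2t/\sqrt B}e^{-t/8}\le2^{-L}$. By Lemma 4, this case has probability at most $1/n$.

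*Case 4: $|Z-t/2|\le\kappa$, and more than $t/8$ large pools are negative.* Call this event $E$. Fix a history with $K\le D$; other histories are incompatible with $\mathcal S$. Write $\Pr_p$ and $\mathbb E_p$ for conditioning on this history and on $p$. We show that $E$ can be likely only for few values of $p$.

Let $\varphi(Z)$ be the point of $[t/2-2\kappa,\ t/2+\kappa]$ closest to $Z$. It is a nonincreasing function of the defective set. Let $z_v$ be the number of negative pools of stage $r$ that contain $v$. By the Margulis–Russo formula, $-\frac d{dp}\mathbb E_p\varphi(Z)$ is the sum, over all uninspected $v$, of the expected decrease of $\varphi(Z)$ when $v$ is switched from non-defective to defective. Hence
$$-\frac d{dp}\mathbb E_p\varphi(Z)\ \ge\ \mathbb E_p\sum_v\bigl(\varphi(Z)-\varphi(Z-z_v)\bigr),$$
where the sum is over the uninspected non-defectives.

Negative pools are open, so $z_v\le\kappa$. On $E$, each term of the sum therefore equals $z_v$, and the sum is at least $(t/8)\cdot n/(8D)$. The range of $\varphi$ has length $3\kappa$, so integration gives
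$$\int_0^1{\Pr}_p(E)\,dp\le\frac{192\,\kappa D}{tn}.$$
By Lemma 5 and (5), this case has probability $O(\sqrt{K+1}\,\kappa/t)=O(B^{-1/4})$. □

On the other hand, the stages before the last one cannot be too small.

**Lemma 7.** *For $1\le M\le D/120$,*
$$\Pr(\mathcal S,\ T_{s-1}+1\le M)\le\frac5D+e^{-D/480}+\frac{60\sqrt M}D\Big(\frac{3R}{\log n}+1\Big).$$

*Proof.* Take the basic history after $s-1$ stages. It determines $T_{s-1}$ and $T_s$. Suppose that $T_{s-1}+1\le M$, so that $K+1\le M$.

By Lemma 4 we may assume $T_s-R\le H(d)\le T_s$, at the cost of $5/D$. For $j<D$ we have $H(j+1)-H(j)\ge(\log n)/3$. So the history leaves at most $3R/\log n+1$ values of $d$ for which the run can count.

Given $p\ge D/(30n)$, the results of successive inspections are independent with success probability $p$. The probability that more than $n/2$ inspections find fewer than $D/120$ defectives is at most $e^{-D/480}$, by Chernoff's bound.

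Otherwise $u\ge n/2$ elements are uninspected. Given $p$, the number $d-K$ is binomial with parameters $u$ and $p$. The probability of any single value, integrated over $p\in[0,1]$, is at most $1/(u+1)$. By Lemma 5, each value of $d$ occurs together with (3) with conditional probability at most $60\sqrt M/D$. □

**Theorem 3.** *There are constants $c,C>0$, depending only on $\epsilon$, with the following property. Let $D\le\sqrt n$. If an $s$-stage strategy has redundancy $R$, even if only on inputs with $D/60\le d\le D$, then $R\ge\log D-C$ and*
$$\bigl(Cs^4(R+\log n)\bigr)^{s-1}\ \ge\ c\,\min\Big\{D,\ \Big(\frac{D\log n}R\Big)^2\Big\}.$$

*Proof.* The first claim is (4). The second is trivial for $s>\log D$, so let $s\le\log D$. Apply Lemma 6 to all $r<s$, with $B=C's^4$ for a large constant $C'$. The exceptional events have total probability at most $\sigma/4$. Outside them, on $\mathcal S$, we have $T_r+1\le2BL(T_{r-1}+1)$ for all $r<s$. With $M=(2BL)^{s-1}$ it follows that
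$$\Pr(\mathcal S,\ T_{s-1}+1\le M)\ge3\sigma/4.$$
By Lemma 7, either $M>D/120$ or $\sqrt M\,(3R/\log n+1)=\Omega(D)$. Both alternatives imply the claim. □

**Corollary 1.** *Let $D\le\sqrt n$. If $D\ge\log^2n$, then $R_2(n,D)=\Omega((D\log n)^{2/3})$. For all $s\ge3$ we have $R_s(n,D)\ge\Omega(s^{-4}D^{1/(s-1)})-\log n$.*

*Proof.* For $s=2$, put $Y=(D\log n)^{2/3}$, so that $\log^2n\le Y\le D$. Either $R>Y$, or the minimum in Theorem 3 is at least $Y$. For $s\ge3$, either $R>\sqrt D$, or the minimum equals $D$. □

**Remarks:**

(1) Let $D=n^\theta$ with fixed $0<\theta\le1/100$. By Theorem 3, a redundancy polylogarithmic in $n$ requires $\Omega(\log n/\log\log n)$ stages. Hence the number of stages in Theorem 2 is optimal up to a factor $O(\log\log n)$. For comparison, two randomized stages suffice for $O(d\log n)$ queries [7].

(2) The main open question is whether four stages, or any constant number, can achieve redundancy $D^{1/2-\Omega(1)}$ in this range. By Lemma 4, such a strategy would have to learn $d$ with error much less than $\sqrt D$ before its last stage, from answers that look almost like coin flips.

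## 4 Two Stages with a Slowly Growing Number of Defectives

We return to the bound $(d+g)\log n+O(d\log d)$ from [8]. It is observed there that two stages achieve it if $d$ is known to be $o(\log n/\log\log n)$, and conjectured that they do not for larger $d$. Since the permitted excess now grows with $d$, this calls for a separate argument. It shows that the conjectured threshold has the right order.

**Theorem 4.** *Fix $\epsilon<1/2$ and $g,\gamma>0$, and let $D=\lfloor5(1+g)\log n/\log\log n\rfloor$. For large $n$, no two-stage strategy can identify every defective set with $1\le d\le D$, with probability at least $1-\epsilon$, within $(d+g)\log n+\gamma d\log d$ queries.*

*Proof.* Suppose that there is such a strategy. The case $d=1$ shows that, with probability at least $1-\epsilon$ over its coins, stage 1 has $t\le(1+g)\log n$ pools.

Choose a uniformly random set $P_0$ of $m=\lfloor D/2\rfloor$ elements. Obtain $P$ by adding every other element independently with probability $D/(4n)$. Then $d\le D$ with probability $1-o(1)$. So we can fix the coins such that $t\le(1+g)\log n$ and the strategy succeeds with probability at least $1-2\epsilon-o(1)$.

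Let $T$ be the total number of queries. By symmetry, every set of size $d$ has probability at most $2^{-H(d)}$. As in Lemma 4, a correct output with $T<H(d)-\log n$ has probability at most $1/n$. We have $H(d)\ge d\log n-d\log d$ and $D\log D=O(\log n)$. Hence all other successful runs satisfy
$$|d-T/\log n|=O(1).\tag{6}$$

Let $U\supseteq P_0$ be the set of elements all of whose stage-1 pools meet $P_0$. There are at most $2^t$ possible sets $U$. Therefore
$$\Pr\bigl(|U|\le n/\sqrt D\bigr)\le2^tD^{-m/2}=o(1),$$
since $(m/2)\log D=(5/4+o(1))(1+g)\log n$.

Now fix $P_0$ with $|U|>n/\sqrt D$, and fix $P\setminus U$. This determines the answers in stage 1, and hence $T$. But $d$ is still a constant plus a binomial variable with success probability $D/(4n)$ and mean at least $\sqrt D/5$. Each of its values has probability $O(D^{-1/4})$. So (6) holds with probability $o(1)$, a contradiction. □
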